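# Sharp coordinate bounds for integer transport with quadratic regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far one entry of an optimal transport plan can move when a quadratically regularized problem is restricted to the grid of size $1/q$. For $n\times m$ problems with integer margins, $2\le n\le m$, and positive quadratic weights of ratio at most $\kappa$, the worst displacement in grid units is of order $\min\{\kappa n,(\kappa^2nm)^{1/3},nm\}$, uniformly in $q$. As $n$ grows, we also identify the leading constant away from the two transitions between these terms. For equal weights and $n=m$, the known bound $n/2$ is replaced by $\frac12+\frac13(2n^2)^{1/3}$, which is asymptotically attained. The upper bound follows from a sharp inequality for two sets of points on a line. The matching instances are layered. With unit margins and equal weights, the smallest dimension in which a grid optimum can place a whole unit on a connection left empty by the continuous optimum is asymptotic to $\sqrt{27/2}\,q^{3/2}$.

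## 1 Introduction

Under quadratic regularization, optimal plans on the grid of size $1/q$ approach the continuous optimum at rate $1/q$. The paper [1] proves this with a sharp constant in a weighted Euclidean norm, and cautions that its bound does not make the best rounding of the continuous plan a grid optimum. This leaves a quantitative question: by how many units can the two optima disagree on a single connection? A Euclidean estimate cannot tell whether the error is spread over the table or concentrated in one entry.

We give the answer up to an absolute factor for all dimensions and weight ratios, and with the exact leading constant in three ranges. If the weights have ratio at most $\kappa$, then [1, Proposition 6] bounds the displacement by $\frac12\sqrt{\kappa nm}$ grid units. We show that this has the right order only when $\kappa$ is comparable to $nm$. The bound can be improved to
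$$\tfrac12+\tfrac13(2\kappa^2nm)^{1/3},$$
and the constant $\frac13$ is optimal throughout the range $m/n^2\ll\kappa\ll nm$. In that range a single instance attains it asymptotically for all $q$ prime to $6$ at once. With equal weights and unit margins, a grid optimum can still differ from the continuous optimum by a whole unit when $q$ is of order $n^{2/3}$.

Several ingredients are classical. The proximity theorems of Hochbaum and Shanthikumar [2] and Granot and Skorin-Kapov [3] bound the coordinate distance by the number of variables times the largest subdeterminant, here $nm$; see [4] for a recent use. Our first lemma combines their exchange argument with the cycle criterion for convex flows [5]. The two outer bounds in our theorem follow from it by standard arguments. The exponent $2/3$ has the same origin as the layer count of Even and Tarjan [6] for unit-capacity networks. Placing one edge in parallel with a long, wide network is a known way to produce long electrical flows [7, Example 1.1].

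Our contribution is the worst-case law for transport, and in particular the crossing inequality that gives its sharp constant. We know of no earlier coordinate bound for this problem that improves the order of those in [1–3].

Section 2 derives the cycle inequality. Section 3 states the main theorem and proves the upper bounds. Sections 4 and 5 construct the matching instances, first for general margins and then for unit margins. Appendix A proves the one-dimensional estimate used in Section 3.

## 2 Transport grids and the cycle inequality

We use the notation of [1]. Let $P$ be the set of nonnegative $n\times m$ matrices with prescribed, balanced, positive integer margins, where $2\le n\le m$. Put $P_q=P\cap q^{-1}\mathbb Z^{n\times m}$ and
$$F_t(x)=c\cdot x+t\sum_e b_ex_e^2,\qquad b_e>0,\quad t>0 .$$
Write $x^R$ for the minimizer over $P$ and $x^q$ for any minimizer over $P_q$. For $\kappa\ge1$, define
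$$\Delta_q(n,m,\kappa)=\sup\ q\,\|x^q-x^R\|_\infty .$$
The supremum is over all margins, costs, $t>0$, weights with $\max b\le\kappa\min b$, and grid optima.

The matrix $z=q(x^q-x^R)$ has zero margins. Draw an arc from origin $i$ to destination $j$ if $z_{ij}>0$, and the reverse arc if $z_{ij}<0$. Then $w=|z|$ is a circulation on this directed graph.

**Lemma 1 (Cycle inequality)** *Every directed simple cycle $C$ satisfies*
$$\sum_{f\in C}b_f(1-2w_f)\ge0. \tag{1}$$
*Consequently, the nodes have real heights $h$ such that every arc $f$ from $u$ to $v$ satisfies*
$$h_v-h_u\le b_f(1-2w_f). \tag{2}$$

*Proof.* Put $y=qx^R$, $Y=qx^q$, and $J(y')=(q/t)c\cdot y'+\sum_f b_f(y'_f)^2$. Let $g$ equal the sign of $z$ on $C$ and zero elsewhere. Where $g_f=-1$ we have $y_f>0$, and where $g_f=1$ we have $Y_f\ge1$. Thus $g$ is a feasible direction at $y$, and $Y-g$ is a feasible integer plan. Optimality gives
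$$\nabla J(y)\cdot g\ge0,\qquad -\nabla J(Y)\cdot g+\sum_{f\in C}b_f\ge0 .$$
Adding these proves (1). Shortest-path potentials for the arc lengths $b_f(1-2w_f)$ give (2). □

## 3 Sharp coordinate bounds

**Theorem 2 (Worst-case displacement)** *Let $2\le n\le m$, $\kappa\ge1$, and $q\ge1$. Then*
$$\Delta_q(n,m,\kappa)\le\min\Big\{\kappa n,\ \ \frac12+\frac13(2\kappa^2nm)^{1/3},\ \ \frac{(n-1)(m-1)}2\Big\}. \tag{3}$$
*With $T=\min\{\kappa n,(\kappa^2nm)^{1/3},nm\}$, we have*
$$T/44\le\Delta_q(n,m,\kappa)\le T. \tag{4}$$
*Moreover, uniformly in $q$,*
$$\Delta_q(n,m,\kappa)\sim\begin{cases}\kappa n,& n\to\infty\ \text{ and }\ \kappa n^2/m\to0,\\[2pt] \frac13(2\kappa^2nm)^{1/3},& \kappa n^2/m\to\infty\ \text{ and }\ \kappa/(nm)\to0,\\[2pt] \frac12(n-1)(m-1),& \kappa/(nm)\to\infty .\end{cases} \tag{5}$$

In particular, $\Delta_q(n,n,1)\sim\frac13(2n^2)^{1/3}$. When $\kappa$ is comparable to $m/n^2$ or to $nm$, the theorem determines the order but not the leading constant.

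By (2), an arc with large flow must descend a long way. Its flow has to climb back through every intermediate level, using arcs that are short and carry less than half a unit. The next inequality limits how much of this capacity the nodes can supply.

**Lemma 3 (Crossing inequality)** *For real numbers $h_1,\dots,h_n$ and $h'_1,\dots,h'_m$, put*
$$\Phi(s)=\sum_{i,j}\big(3-|h_i-h'_j|\big)_+\,\mathbf 1\{s\text{ lies strictly between }h_i\text{ and }h'_j\}.$$
*Then*
$$\int_{\mathbb R}\sqrt{\Phi(s)}\,ds\le4\sqrt{nm}. \tag{6}$$

*Proof.* Let $M(s)=\sum_i(4-|s-h_i|)_+$, so that $\int M=16n$. Write $\Phi=\sum_jN_j$, where $N_j$ collects the terms with index $j$. Proposition A.3, with the origin moved to $h'_j$, gives $\int N_j/M\le1$, where $0/0=0$. By Cauchy–Schwarz,
$$\Big(\int\sqrt\Phi\Big)^2\le\int M\int\frac{\Phi}{M}\le16nm. \qquad\square$$

The constant $4$ is best possible. If $n=m$ and the two sets alternate at spacing $2$, then $\Phi=1$ almost everywhere on an interval of length $4n-2$.

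*Proof of the upper bounds in Theorem 2.* Rescale $t$ so that $\max b=3$. Fix an arc $e$ with flow $Z=w_e$. We may assume $Z>1/2$.

Since $w$ is a circulation, $e$ lies on a directed cycle, which has at most $2n$ arcs. By (1), $b_e(2Z-1)\le3(2n-1)$. As $b_e\ge3/\kappa$, this gives $Z\le\kappa n$.

The cycle space has dimension $(n-1)(m-1)$. By Carathéodory's theorem, $w$ is a nonnegative combination of at most that many directed cycles. By (1), each cycle has an arc with flow at most $1/2$. Hence every coefficient is at most $1/2$, and $Z\le(n-1)(m-1)/2$.

For the middle bound, take the heights from Lemma 1 and form $\Phi$ from the origin and destination heights. An arc $f$ that rises by $\delta>0$ satisfies $\delta\le3(1-2w_f)$, so $w_f\le(3-\delta)/6$. The arc $e$ descends through an interval of length at least $3(2Z-1)/\kappa$. At almost every level $s$ of this interval, the downward flow is at least $Z$, and conservation makes the upward flow equal to it. Each origin–destination pair carries at most one arc, so $\Phi(s)\ge6Z$. Lemma 3 now gives $3(2Z-1)\sqrt{6Z}\le4\kappa\sqrt{nm}$, that is,
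$$Z(2Z-1)^2\le\frac{8}{27}\kappa^2nm. \tag{7}$$
Thus $(2Z-1)^3\le\frac{16}{27}\kappa^2nm$, which proves (3). The upper bound in (4) follows because $\kappa^2nm\ge4$. □

## 4 Layered instances and replication

Fix $k\ge1$. Choose disjoint nonempty layers $L_1,\dots,L_{2k+2}$, indexed cyclically, with origins in the odd layers and destinations in the even layers. The first two layers are singletons, joined by the connection $e$. The layer $L_3$ has size $u_1$, the later odd layers have size $u\le u_1$, and $L_4,L_6,\dots$ have size $v$. This is possible when
$$1+u_1+(k-1)u\le n,\qquad 1+kv\le m .$$

Block $i$ consists of all $K_i=|L_i||L_{i+1}|$ connections between $L_i$ and $L_{i+1}$. Its weight is $\beta_i=\kappa$ for $3\le i\le2k+1$, and $\beta_i=1$ for the other three blocks. All remaining connections have weight $1$. Let $H$ consist of the blocks, together with one connection from each unused node to $L_1$ or $L_2$.

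For $Z>0$, put $z_f=(-1)^{i+1}Z/K_i$ on block $i$ and $z_f=0$ elsewhere. Then $z$ has zero margins and $z_e=Z=\|z\|_\infty$. Assume
$$2Z\Big(1+\frac1{u_1}+\frac1v+\frac{\kappa(2k-1)}{uv}\Big)<3+\kappa(2k-1). \tag{8}$$

**Lemma 4 (Prescribed displacement)** *Assume (8), and let $x\in P$ be supported on $H$. Take $t=1$, set $c_f=-2b_fx_f$ on $H$, and give every other connection a cost greater than $\sum_f b_fz_f^2$. Then $x^R=x$. If $Y=qx+z$ or $Y=qx-z$ is a nonnegative integer matrix, then $Y/q$ is the unique optimum over $P_q$.*

*Proof.* The gradient of $F_1$ at $x$ vanishes on $H$ and is positive elsewhere, so $x^R=x$. For an integer plan $Y'\in qP$,
$$q^2\big[F_1(Y'/q)-F_1(x)\big]=\sum_f b_f(Y'_f-qx_f)^2+q\sum_{f\notin H}c_fY'_f .$$
At $Y$ this equals $\sum_f b_fz_f^2$. Hence any plan using a connection outside $H$ is strictly worse.

Let $Y'=Y+g$ be supported on $H$, with $g\ne0$. The zero margins of $g$ force it to vanish at the unused nodes. Summing these margins over each layer shows that $(-1)^{i+1}\sum_{f\in\text{block }i}g_f$ has a common value $S$. Since $g$ is integer,
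$$|S|\sum_i\beta_i\le\sum_f b_fg_f^2 .$$
By (8), the number $\lambda=2Z\sum_i(\beta_i/K_i)\big/\sum_i\beta_i$ is less than $1$. Therefore
$$\sum_f b_f\big[(g_f\pm z_f)^2-z_f^2\big]=\sum_f b_fg_f^2\pm\lambda S\sum_i\beta_i\ge(1-\lambda)\sum_f b_fg_f^2>0. \qquad\square$$

Adding a constant to all costs makes them nonnegative. Scaling them moves the instance to any prescribed $t>0$.

*Proof of the lower bounds in Theorem 2.* Given $q$, let $Y$ vanish outside $H$ and equal a common multiple of $q$, at least $Z$, on $H$. Then $x=(Y-z)/q$ is nonnegative and has positive integer margins. Lemma 4 gives $\Delta_q\ge Z$ for every $Z$ satisfying (8). Thus
$$\Delta_q\ge\frac{3+\kappa(2k-1)}{2\big(1+1/u_1+1/v+\kappa(2k-1)/(uv)\big)}. \tag{9}$$

For (4), take $u=u_1=\lfloor(n-1)/k\rfloor$ and $v=\lfloor(m-1)/k\rfloor$, with $k\le n-1$. Then $u\ge n/(2k)$ and $v\ge m/(2k)$, so
$$\Delta_q\ge\frac{\kappa k}{6+16\kappa k^3/(nm)} .$$
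If $\kappa>nm$, the choice $k=1$ gives at least $nm/22$. Otherwise take $k=\min\{n-1,\lfloor(nm/\kappa)^{1/3}\rfloor\}$. The denominator is at most $22$, and $\kappa k\ge T/2$.

In the first range of (5), take $u=1$, $u_1=\lfloor\sqrt n\rfloor$, $k=n-u_1$, and $v=\lfloor(m-1)/k\rfloor$. Then $u_1,v\to\infty$ and $\kappa k/v\to0$, so the right side of (9) is asymptotic to $\kappa n$.

In the third range, take $k=1$, $u=u_1=n-1$, and $v=m-1$. The right side of (9) is at least $uv/(2+6uv/\kappa)$, which is asymptotic to $uv/2$.

In the middle range, take
$$k=\big\lceil(nm/4\kappa)^{1/3}\big\rceil+1,\qquad u=u_1=\lfloor n/k\rfloor-1,\qquad v=\lfloor m/k\rfloor-1,\qquad Z=\frac{uv}6 . \tag{10}$$
All of $k,u,v$ tend to infinity. For this $Z$, condition (8) reads $uv+u+v<9+2\kappa(2k-1)$. It holds because
$$(u+1)(v+1)\le nm/k^2\le4\kappa(k-1).$$
Finally, $Z\sim nm/(6k^2)\sim\frac13(2\kappa^2nm)^{1/3}$. Together with (3), this proves (5). □

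The displacement in the middle range survives replication of a fixed population.

**Corollary 5 (One instance for many grids)** *As $\kappa n^2/m\to\infty$ and $\kappa/(nm)\to0$, there are instances, not depending on $q$, such that for every $q$ prime to $6$ the grid optimum is unique and*
$$q\,\|x^q-x^R\|_\infty=Z,\qquad Z\sim\tfrac13(2\kappa^2nm)^{1/3}.$$

*Proof.* With the choice (10), the matrix $6z$ is integer. Let $X$ equal a common integer, at least $2Z$, on $H$, and let it vanish elsewhere. Put $x=X-z$. If $q\equiv\pm1\pmod 6$, then $qx\pm z=qX-(q\mp1)z$ is a nonnegative integer matrix. Lemma 4 applies with the same costs for all such $q$. □

In these instances, every entrywise rounding of $x^R$ differs from the unique grid optimum by at least $Z-1$ grid units on $e$.

## 5 Unit margins

The instances above use large margins. The same leading constant occurs for doubly stochastic plans, where no entry can move by more than one.

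**Theorem 6 (Displacement of a whole unit)** *Let $n=m$, and let all margins and weights equal $1$. Let $n(q)$ be the least $n$ for which some costs and some $t>0$ give a grid optimum and a connection $e$ with $x^q_e=1$ and $x^R_e=0$. Then*
$$n(q)^2\ge\frac{27}{8}\,q(2q-1)^2,\qquad n(q)\sim\sqrt{27/2}\;q^{3/2}\quad(q\to\infty).$$
*The asymptotic value is attained by instances with a unique grid optimum.*

*Proof.* The lower bound is (7) with $Z=q$ and $\kappa=1$. For $q\ge6$, take
$$u=u_1=v=\big\lceil\sqrt{6q}\,\big\rceil\le q,\qquad k=\big\lceil\tfrac32q(1+2/v)\big\rceil,\qquad n=1+kv,\qquad Z=q .$$
The left side of (8) is at most $4k/3+(2k-1)/3$, which is less than $2k+2$.

Set $Y_e=q$. On every other odd block, let $Y$ be the all-ones matrix plus $q-v$ times the identity. Set $Y=0$ elsewhere. All margins of $Y$ equal $q$. Since $q/v^2<1$, the matrix $x=(Y-z)/q$ is nonnegative, and $x_e=0$. Lemma 4 gives $x^R=x$ and the unique grid optimum $Y/q$. Finally, $n\sim\frac32q\sqrt{6q}=\sqrt{27/2}\,q^{3/2}$. □

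**Example 1 (The grid of sixths)** Take $q=Z=u=u_1=v=6$, $k=11$, and $n=67$. Condition (8) reads $23<24$. The continuous optimum is $0$ on $e$ and $1/6$ on the two adjacent blocks. It is $5/36$ on the other odd blocks and $1/36$ on the other even blocks. The unique optimum over $P_6$ is $1$ on $e$, $1/6$ on the other odd blocks, and zero elsewhere. By Theorem 6, no displacement of this kind occurs on $P_6$ for $n<50$.

## A The one-dimensional estimate

Consider $a\ge1$ points $\xi\in(0,3)$, with repetitions allowed. For $0\le s\le3$, put
$$N(s)=\sum_{\xi>s}(3-\xi),\qquad R(s)=\sum_\xi\big(4-|s-\xi|\big)\ge a .$$

### A.1 Merging points

**Lemma A.1 (Replacement by the mean)** *Suppose the points lie in $(\sigma,3)$, where $\sigma\ge0$, and have mean $d$. Let $\ell\ge0$ be continuous and piecewise linear, with $\ell'\ge-a$. Then*
$$\int_\sigma^3\frac{N}{R+\ell}\,ds\le a(3-d)\int_\sigma^d\frac{ds}{a(4-d+s)+\ell(s)} .$$

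*Proof.* Put $G(s)=\sum_\xi(\xi-s)_+$ and $G_0(s)=a(d-s)_+$. Then $G_0\le G\le ad$, and $G=G_0$ at $\sigma$ and at $3$. With $W(s,g)=a(4+d-s)-2g+\ell(s)$, we have
$$N=-(3-s)G'-G,\qquad R+\ell=W(s,G).$$
The same formulas with $G_0$ give the numerator $N_0$ and the denominator for $a$ points at $d$. Also $W(s,g)\ge a$ for $g\le G(s)$.

The function $\Psi(s)=\int_{G_0(s)}^{G(s)}(3-s)/W(s,g)\,dg$ is Lipschitz and vanishes at both endpoints. Differentiation gives, almost everywhere,
$$\frac{N}{W(s,G)}-\frac{N_0}{W(s,G_0)}=-\Psi'+\int_{G_0}^{G}\frac{(3-s)(a-\ell')-2g-2W}{W^2}\,dg .$$
The numerator in the last integral is at most $2a(3-s)-2a(4+d-s)+2g\le-2a$. Integrating over $s$ proves the claim. □

### A.2 A moment bound

**Lemma A.2 (Second moment)** $\displaystyle\int_0^3s^2\,\frac{N(s)}{R(s)}\,ds\le1$.

*Proof.* Fix $L\in(0,3]$. Remove the points at or below $3-L$ from $R$, and apply Lemma A.1 with $\ell=0$. Writing $d=3-L+\alpha L$ gives
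$$\int_{3-L}^3\frac NR\,ds\le\omega(L):=\max_{0\le\alpha\le1}L(1-\alpha)\log\frac1{1-\alpha L/4}.$$
The function $\omega(L)/L^2$ is a maximum of power series in $L$ with nonnegative coefficients. It is therefore convex on $[0,3]$, and its value at $0$ is $1/16$. Hence
$$\int_0^3s^2\frac NR\,ds\le\int_0^32(3-L)L^2\Big[\frac{1-L/3}{16}+\frac{L\,\omega(3)}{27}\Big]dL=\frac{27}{80}+\frac9{10}\,\omega(3).$$
Now $\omega(3)$ is the maximum of $f(y)=(y-1)\log(4/y)$ on $[1,4]$, where $f''\le-5/16$. From $0.575<\log(16/9)<0.576$ we get $f(9/4)<0.72$ and $|f'(9/4)|<0.021$. Thus $\omega(3)<0.72+\frac85(0.021)^2<0.73$, and the integral is less than $0.995$. □

### A.3 The contribution of one destination

**Proposition A.3 (One destination)** *For any finite family of real numbers $\xi$,*
$$\int_{\mathbb R}\frac{\sum_\xi(3-|\xi|)_+\,\mathbf 1\{s\text{ lies strictly between }0\text{ and }\xi\}}{\sum_\xi(4-|s-\xi|)_+}\,ds\le1 .$$

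*Proof.* Points with $\xi=0$ or $|\xi|\ge3$ contribute only to the denominator, so we discard them and assume that some point remains. Let $a$ and $a'$ count the positive and negative points. Put
$$A=\sum_{\xi>0}(4-\xi),\qquad A'=\sum_{\xi<0}(4+\xi)\ge a',\qquad B=A+A' .$$
From now on, $N$, $R$, and all sums refer to the positive points. For $0<s<3$, the denominator is at least $W=R+(A'-a's)_+$. We prove
$$I:=\int_0^3\frac NW\,ds\le\frac AB+\frac{a'^2-a^2}{B^2}. \tag{11}$$
Adding (11) to its reflection gives the proposition. For $a=0$ we read $I=0$, and (11) is immediate. Assume $a\ge1$.

*Case 1: $a'<a$.* Let $d$ be the mean of the positive points, and put $\gamma=(a-a')/B>0$. Then
$$\gamma(4-d)\le1,\qquad B(1+\gamma)\ge a(5-d).$$
The right side of (11) equals $(A-2a\gamma)/B+\gamma^2$, so it is at least
$$\frac aB\Big[4-d-2\gamma+\frac{(5-d)\gamma^2}{1+\gamma}\Big]. \tag{12}$$
For $y\ge0$ we have $\log(1+y)\le y(6+y)/(6+4y)$, since the derivative of the difference is $y^3/[(1+y)(3+2y)^2]$. Lemma A.1 with $\ell=(A'-a's)_+$ therefore gives
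$$I\le\frac aB(3-d)\int_0^d\frac{ds}{1+\gamma s}\le\frac aB\cdot\frac{d(3-d)(6+\gamma d)}{6+4\gamma d}. \tag{13}$$
Write $d=2+p$, with $-2<p<1$. Subtract the last expression in (13) from (12), and multiply by $(B/a)(1+\gamma)(6+4\gamma d)$. The result is
$$6p^2+p^2(5+p)\gamma+(2-14p-p^2+p^3)\gamma^2+4d(3-d)\gamma^3 .$$
Drop the last term and use $1\ge\gamma(2-p)$ in the first two. This bounds the expression below by
$$\gamma^2(2-14p+33p^2-26p^3+5p^4)=\gamma^2(1-p)\big[2(1-3p)^2+p^2(3-5p)\big].$$
The bracket is nonnegative for $p\le3/5$. For $3/5\le p<1$, it is nonnegative because $3p-1\ge p$ and $5p-3\le2$. This proves (11).

*Case 2: $a'\ge a$.* Put $\gamma=(a'-a)/B\in[0,1]$. The right side of (11) equals $(A+2a\gamma)/B+\gamma^2$. Let $\varphi=N/W$ and $\Gamma(s)=\sum_\xi(s-\xi)_+$. Since $R=A+as-2\Gamma$, we have $W\ge B(1-\gamma s)-2\Gamma$. Multiply by $(1+\gamma s)\varphi/B$ and integrate. By Lemma A.2 and $\varphi\le N/R$,
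$$I\le\gamma^2+\frac1B\int_0^3(1+\gamma s)(N+2\varphi\Gamma)\,ds .$$
Direct integration gives
$$\int_0^3(1+\gamma s)N\,ds=A+2a\gamma-\sum_\xi V(\xi),\qquad V(\xi)=(\xi-2)^2\Big(1+\gamma\,\frac{\xi+1}2\Big).$$
It remains to prove
$$2\int_0^3(1+\gamma s)\varphi\Gamma\,ds\le\sum_\xi V(\xi). \tag{14}$$

For $\xi>s$ we have $(3-\xi)/(4-\xi+s)\le(3-s)/4$. Hence $\varphi\le(3-s)/4$, and for $0<s<2$,
$$2\varphi\Gamma\le\frac{3-s}2\sum_\xi(s-\xi)_+ . \tag{15}$$
For $s=2+r$ with $0<r<1$, sum the identity
$$s-\xi=\frac r{2-r}(4-s+\xi)+\frac2{2-r}(2-\xi-r)$$
over $\xi<s$. Using $\varphi R\le N$ and $\varphi\le(1-r)/4$, we obtain
$$2\varphi\Gamma\le\frac{2r}{2-r}N+\frac{1-r}{2-r}\sum_\xi(2-\xi-r)_+ . \tag{16}$$
Bounds (15) and (16) split the left side of (14) into one contribution per point.

A point $\xi=2+p$ with $p\ge0$ contributes
$$2(1-p)\int_0^p\big(1+\gamma(2+r)\big)\frac{r}{2-r}\,dr\le\frac{1+3\gamma}2\,p^2\le V(\xi).$$

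A point $\xi=2-p$ with $0<p<2$ contributes $E_1+E_2$, where
$$E_1=\frac12\int_\xi^2(1+\gamma s)(3-s)(s-\xi)\,ds,\qquad E_2=\int_0^1\big(1+\gamma(2+r)\big)\frac{(1-r)(p-r)_+}{2-r}\,dr .$$
Both $E_1+E_2$ and $V(\xi)$ are affine in $\gamma$, so it suffices to compare them at the endpoints. At $\gamma=0$, we have $E_1\le3p^2/4$, $E_2\le p^2/4$, and $V(\xi)=p^2$.

At $\gamma=1$, we have $V(\xi)=p^2+p^2(3-p)/2$. The bound $(1+s)(3-s)\le4$ gives $E_1\le p^2$. If $p\le1$, then $(3+r)(1-r)/(2-r)\le3/2$ gives $E_2\le3p^2/4$. If $1\le p<2$, then $(p-r)/(2-r)\le p/2$ gives $E_2\le5p/6$. In both cases $E_2\le p^2(3-p)/2$. This proves (14), and hence (11). □
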